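\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\Sd}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Vertex-Convex Refinements of Finite Element Meshes:\\
A Construction and a Factorial Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

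\begin{abstract}
He and Xu gave a compact formula, realizable by networks with ReLU and ReLU$^2$ activations, for the Lagrange basis functions on meshes whose vertex patches are all convex. We study how far this formula can be extended by refining the mesh. Consider a simplicial mesh with $M$ elements of a convex polytope in $\mathbb R^d$, $d\ge2$. If the mesh is coherent (weighted Delaunay), or if $d=2$, then two derived subdivisions with suitably placed vertices make every vertex patch convex. This gives $((d+1)!)^2M$ elements, whatever the shapes of the original ones. For general meshes we obtain $\mathcal O_d(M^d)$ elements. In the other direction, one derived subdivision can fail for a coherent mesh in every dimension $d\ge 2$. Moreover, for fixed $d$ and $M\to\infty$, some coherent meshes need at least $(m!/2^{m-1}-o(1))M$ elements in every vertex-convex refinement, where $m=\lceil d/2\rceil$. Hence the worst-case refinement factor for coherent meshes is $d^{\Theta(d)}$.
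\end{abstract}

\section{Introduction}
The simplest link between finite elements and deep neural networks (DNNs) rests on convexity. If the patch of elements around a vertex is convex, the linear basis function of that vertex is the ReLU of a minimum of barycentric coordinates~\cite{he2020,yarotsky2018}. He and Xu~\cite{hexu} call a mesh \emph{vertex-convex} if all these patches are convex. On such meshes they extend the identity to Lagrange elements of every order, using ReLU and ReLU$^2$ activations. For other meshes they give a second, more expensive representation based on~\cite{longo}. Later exact representations~\cite{calegari,hujinxu,brunck} also work without the convexity assumption. They do not tell us how restrictive it is.

The problem of subdividing a complex so that its vertex stars become convex goes back at least to Peterson~\cite{peterson}, who also admits non-simplicial cells. For fans, the same condition is the local convexity of Leung and Reiner~\cite{leungreiner}; see also~\cite{park}. One way to achieve it is to make all dihedral angles nonobtuse. In the plane, Bishop's theorem~\cite{bishop} then gives a refinement of an $M$-element mesh with $\mathcal O(M^{5/2})$ elements. In higher dimensions, a recent preprint~\cite{ortho} dissects every simplex into orthoschemes, which are nonobtuse. However, a dissection need not be face-to-face, and the number of pieces obtained there depends on the shape of the simplex. The condition is also rigid: for $d\ge5$, a mesh with an interior vertex and with vertices in general position is never vertex-convex (Lemma~\ref{lem:generic}).

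Refining a mesh only enlarges its finite element spaces. So the reach of the first formula of~\cite{hexu} is governed by the following question.

\begin{question}
How many elements are needed to refine a simplicial mesh of a convex polytope into a vertex-convex simplicial mesh? Can this number be bounded independently of the shapes of the elements?
\end{question}

A mesh is \emph{coherent} if its elements are the maximal domains of linearity of a convex function. Such meshes are also called regular or weighted Delaunay. They include Delaunay meshes of points in general position, the Freudenthal--Kuhn mesh, and all meshes obtained from these by successive conforming edge bisections. A \emph{derived subdivision} is a barycentric subdivision whose new vertices may be placed anywhere in the relative interiors of their faces.

\begin{notation}
For $d\ge2$, let $R_d$ be the smallest number such that every coherent simplicial mesh $\T$ of a convex polytope in $\mathbb R^d$ has a vertex-convex refinement with at most $R_d\,\#\T$ elements.
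\end{notation}

It is not clear in advance that $R_d$ is finite. Our main result is
\begin{equation}\label{eq:main}
\frac{m!}{2^{m-1}}\ \le\ R_d\ \le\ \bigl((d+1)!\bigr)^2,\qquad m=\lceil d/2\rceil ,
\end{equation}
and therefore $d^{(1/2-o(1))d}\le R_d\le d^{(2+o(1))d}$. The upper bound holds because two derived subdivisions suffice for every coherent mesh, and we show that one does not. In the plane, coherence is unnecessary and $36M$ elements always suffice. For non-coherent meshes with $d\ge3$ we prove only the bound $\mathcal O_d(M^d)$, which is still independent of the shapes. The lower bound in \eqref{eq:main} applies to all refinements, however they are constructed. What is new here is quantitative: we know of no earlier shape-independent upper bound for $d\ge3$, and of no earlier lower bound of this kind.

Several ingredients are classical. Placing new vertices where the faces of a mesh cross those of a dual complex is the idea behind the circumcentric subdivision and the Powell--Sabin split~\cite{powellsabin}. The crossing condition is a mesh analogue of the balanced pairs of polytopes in~\cite{dobbins}. Our dual complex comes from truncating faces at successively smaller scales, which is the polar form of the construction in~\cite{ewaldshephard}. The key observation is that this truncation always satisfies the crossing condition. The lower bound uses joins of paths, as in~\cite{nsw}, and the flag property from~\cite{leungreiner}.

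Section~\ref{sec:prelim} collects definitions and consequences of vertex-convexity. Section~\ref{sec:upper} constructs the refinements, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:app} applies both to the formula of He and Xu. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a convex polytope with nonempty interior.

\paragraph{Meshes, patches, and refinements.}
A \emph{polytopal subdivision} $\K$ of $\Omega$ is a finite set of convex $d$-polytopes with union $\Omega$, any two of which meet in a common, possibly empty, face. We write $\Delta(\K)$ for the set of all their nonempty faces and $\mathring F$ for the relative interior of $F$. A \emph{simplicial mesh} $\T$ is a polytopal subdivision into simplices, called elements. For $f\in\Delta(\T)$, the \emph{patch} $P_f$ is the union of the elements containing $f$.

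\begin{definition}[\cite{hexu}]
A simplicial mesh is vertex-convex if $P_{\bm v}$ is convex for every vertex $\bm v$, including those on $\partial\Omega$.
\end{definition}

A simplicial mesh $\T'$ of $\Omega$ \emph{refines} $\T$ if each of its elements lies in an element of $\T$. Every $F\in\Delta(\T)$ is then triangulated by sub-simplices of $\T'$. Those of dimension $\dim F$ are the \emph{pieces} of $F$. If $G$ is a facet of $F$, each piece of $G$ is a facet of exactly one piece of $F$, and different pieces of $G$ give different pieces of $F$. Consequently,
\begin{equation}\label{eq:mono}
\text{a simplex has at least as many pieces as any of its faces.}
\end{equation}
We regard the empty simplex as the facet of a vertex, and as its own only piece.

\paragraph{Derived, stellar, and coherent subdivisions.}
Choose $\bm b_F\in\mathring F$ for every $F\in\Delta(\K)$. The simplices
\[
\Conv(\bm b_{F_0},\dots,\bm b_{F_r}),\qquad F_0\subsetneq\dots\subsetneq F_r,
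\]
are the sub-simplices of a simplicial mesh, called a \emph{derived subdivision} of $\K$. Its elements correspond to the maximal chains of faces. In particular, each $d$-simplex is divided into $(d+1)!$ elements.

The \emph{stellar subdivision} of a simplicial mesh at a point $\bm b\in\mathring f$ replaces each element $T\supseteq f$ by the simplices obtained from $T$ by exchanging one vertex of $f$ for $\bm b$.

We call $\K$ \emph{coherent} if its polytopes are the maximal domains of linearity of a convex function $h:\Omega\to\mathbb R$, called a lifting. The following facts are standard; see~\cite{drs}.

\begin{properties}\label{pro:coherent}\leavevmode
\begin{enumerate}
\item If $h$ is a lifting of $\K$, then for each $F\in\Delta(\K)$ there is an affine function $a_F\le h$ on $\Omega$ with $\{\bm x\in\Omega: a_F(\bm x)=h(\bm x)\}=F$.
\item A stellar subdivision of a coherent simplicial mesh is coherent. So is the cone over such a mesh from a point outside its affine hull.
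\end{enumerate}
\end{properties}

For the first fact, note that the graph of $h|_F$ is a bounded face of the epigraph of $h$, so it is exposed by a non-vertical hyperplane. For the second, one lowers the lifting slightly at the new vertex, or extends it homogeneously from the apex of the cone.

\paragraph{Consequences of vertex-convexity.}
The first statement below is the mesh version of \cite[Proposition~5.3]{leungreiner}, and the second gives the convexity of patches in \cite[Lemma~3.1]{hexu}.

\begin{lemma}\label{lem:flag}
Let $\T$ be vertex-convex.
\begin{enumerate}
\item Vertices that are pairwise joined by edges span a sub-simplex of $\T$.
\item For $f\in\Delta(\T)$, the patch $P_f$ is the intersection of the patches of the vertices of $f$, and hence is convex.
\item The mesh induced on any face of $\Omega$ is vertex-convex.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\bm v$ is joined to every vertex of a sub-simplex $f$. Then $f\subseteq P_{\bm v}$ by convexity. An element containing $\bm v$ and the barycenter of $f$ must contain $f$. The first statement follows by induction on the number of vertices.

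Let $\bm x$ lie in the patches of all vertices of $f$, and let $\bm x\in\mathring{f'}$. The vertices of $f$ and $f'$ are pairwise equal or joined. So they lie in one element, and $\bm x\in P_f$. The reverse inclusion is clear.

Finally, if $\bm v$ lies in a face $E$ of $\Omega$, its patch in the induced mesh is $P_{\bm v}\cap E$.
\end{proof}

The next lemma adapts the argument for acute meshes in~\cite{kpp}. It shows that refinement is generically needed in high dimensions, and it is not used later.

\begin{lemma}\label{lem:generic}
If $d\ge5$ and a vertex-convex mesh has an interior vertex, then $d+1$ of its vertices lie on a hyperplane.
\end{lemma}
\begin{proof}
By \cite[proof of Corollary~4.5]{kpp}, an interior vertex of any simplicial mesh in dimension $d\ge5$ lies in a $(d-2)$-simplex $f$ that is surrounded by only three or four elements. Three elements would give $d+2$ pairwise joined vertices, contrary to Lemma~\ref{lem:flag}. So there are four. By the same lemma, the union of any two consecutive ones is convex, so their dihedral angles at $f$ have sum at most $\pi$. The four angles add up to $2\pi$, and hence each such sum equals $\pi$. Thus $f$ and two opposite vertices of its link lie on a hyperplane.
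\end{proof}

\section{Vertex-convex refinements in arbitrary dimensions}\label{sec:upper}
This section proves the following upper bounds.

\begin{theorem}\label{thm:upper}
Let $\T$ be a simplicial mesh with $M$ elements of a convex polytope $\Omega\subset\mathbb R^d$.
\begin{enumerate}
\item If $\T$ is coherent, or if $d=2$, then the barycentric subdivision of $\T$ has a vertex-convex derived subdivision. This refinement of $\T$ has $((d+1)!)^2M$ elements.
\item In all cases, $\T$ has a vertex-convex refinement with at most $(d+1)!\,(2(d+1)M)^d$ elements.
\end{enumerate}
\end{theorem}

\paragraph{A construction for coherent subdivisions.}
We begin with a criterion under which each patch is the convex hull of a simplex and its dual cell.

\begin{lemma}\label{lem:dual}
Let $\Sd$ be a simplicial mesh of $\Omega$. Suppose that we are given an affine function $g_{\bm v}$ for each vertex $\bm v$ and a point $\bm p_f\in\mathring f$ for each $f\in\Delta(\Sd)$. Put $g=\max_{\bm v}g_{\bm v}$, and assume that for all $\bm v$ and $f$,
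\begin{equation}\label{eq:cross}
g_{\bm v}(\bm p_f)=g(\bm p_f)\quad\Longleftrightarrow\quad \bm v\in f .
\end{equation}
Then the derived subdivision $\Sd'$ of $\Sd$ with vertices $\bm p_f$ is vertex-convex. More precisely, the patch of $\bm p_f$ in $\Sd'$ is $\Conv(f\cup D_f)$, where
\[
D_f=\{\bm x\in\Omega:\ g_{\bm v}(\bm x)=g(\bm x)\text{ for every vertex }\bm v\text{ of }f\}.
\]
\end{lemma}
\begin{proof}
The set $D_f$ is convex, because it is cut out of $\Omega$ by the linear inequalities $g_{\bm v}\ge g_{\bm w}$ with $\bm v\in f$ and $\bm w$ arbitrary.

Every $\bm x\in\Omega$ has a unique expression
\[
\bm x=\sum_{i=0}^r t_i\bm p_{f_i},\qquad f_0\subsetneq\dots\subsetneq f_r,\qquad t_i>0,\qquad \sum_{i=0}^r t_i=1 .
\]
We call $f_0,\dots,f_r$ the chain of $\bm x$. For each vertex $\bm v$ we have $g_{\bm v}(\bm x)\le\sum_i t_i\,g(\bm p_{f_i})$. By \eqref{eq:cross}, equality holds exactly when $\bm v$ lies in every $f_i$. So the maximum $g(\bm x)$ is attained exactly by the vertices of $f_0$. This gives the first of the equivalences
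\begin{equation}\label{eq:chains}
\bm x\in D_f\iff f\subseteq f_0,\qquad\qquad \bm x\in f\iff f_r\subseteq f,
\end{equation}
and the second holds because $\bm x\in\mathring f_r$.

Since $f$ and $D_f$ are nonempty and convex, $\Conv(f\cup D_f)$ is the union of the segments $[\bm y,\bm z]$ with $\bm y\in f$ and $\bm z\in D_f$. By \eqref{eq:chains}, the chain of $\bm y$, the simplex $f$, and the chain of $\bm z$ together form a chain. Extending it to a maximal chain gives an element of $\Sd'$ that contains $\bm y$, $\bm z$, and $\bm p_f$. Hence $[\bm y,\bm z]$ lies in the patch of $\bm p_f$.

Conversely, each vertex of an element containing $\bm p_f$ is a point $\bm p_{f'}$ with $f'\subseteq f$ or $f'\supseteq f$. It therefore lies in $f\cup D_f$.
\end{proof}

Some meshes admit no data satisfying \eqref{eq:cross}, as Theorem~\ref{thm:one} will show. A derived subdivision of a coherent subdivision always does, because the equations for $\bm p_f$ become triangular.

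\begin{lemma}\label{lem:scales}
Let $\K$ be a coherent polytopal subdivision of $\Omega$, and let $\Sd$ be any derived subdivision of $\K$, with vertices $\bm b_G$. With $a_G$ as in Properties~\ref{pro:coherent}, assign to $\bm b_G$ the affine function
\begin{equation}\label{eq:g}
g_G=a_G+\eps^{1+\dim G}.
\end{equation}
For all sufficiently small $\eps>0$, there are points $\bm p_f\in\mathring f$, $f\in\Delta(\Sd)$, that satisfy \eqref{eq:cross}.
\end{lemma}
\begin{proof}
Let $h$ be the lifting, and put $s(F,G)=h(\bm b_F)-a_G(\bm b_F)$. Since $\bm b_F\in G$ exactly when $F\subseteq G$, we have
\begin{equation}\label{eq:slack}
s(F,G)=0\ \text{ if }F\subseteq G,\qquad s(F,G)>0\ \text{ otherwise}.
\end{equation}
These numbers do not depend on $\eps$. There are finitely many sub-simplices, so it suffices to treat one of them, say $f=\Conv(\bm b_{F_0},\dots,\bm b_{F_r})$ with $F_0\subsetneq\dots\subsetneq F_r$. Put
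\[
w_{-1}=1,\qquad w_j=\eps^{1+\dim F_j}\quad(0\le j\le r).
\]
For $\eps<1$ we have $w_{j}\le\eps w_{j-1}$. The function $h$ is affine on $F_r$. Hence, at a point $\bm x=\sum_i t_i\bm b_{F_i}$ of $f$ and for every $G\in\Delta(\K)$,
\begin{equation}\label{eq:gap}
h(\bm x)-g_G(\bm x)=\sum_{i=0}^r t_i\,s(F_i,G)-\eps^{1+\dim G}.
\end{equation}

Define $t_r,t_{r-1},\dots,t_1$ in this order by
\begin{equation}\label{eq:triangular}
\sum_{i=j+1}^r t_i\,s(F_i,F_j)=w_j-w_r,\qquad j=r-1,\dots,0,
\end{equation}
and put $t_0=1-\sum_{i\ge1}t_i$. This is possible because $s(F_{j+1},F_j)>0$. Descending induction on $j$ gives
\[
t_{j+1}=w_j\left(\frac1{s(F_{j+1},F_j)}+\mathcal O(\eps)\right),\qquad 0\le j<r .
\]
Indeed, $w_r$ and all $t_i$ with $i\ge j+2$ are $\mathcal O(w_{j+1})=\mathcal O(\eps w_j)$. It follows that $t_0=1-\mathcal O(\eps)$. Thus there is $c>0$, independent of $\eps$, such that for small $\eps$,
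\begin{equation}\label{eq:tlower}
t_i\ge c\,w_{i-1}>0,\qquad 0\le i\le r .
\end{equation}
In particular, $\bm p_f:=\sum_i t_i\bm b_{F_i}$ lies in $\mathring f$. By \eqref{eq:slack}--\eqref{eq:triangular},
\[
h(\bm p_f)-g_{F_j}(\bm p_f)=-w_r,\qquad 0\le j\le r .
\]
It remains to show that $h(\bm p_f)-g_G(\bm p_f)>-w_r$ for every $G\notin\{F_0,\dots,F_r\}$.

If $G\supseteq F_r$, then $\dim G>\dim F_r$, and \eqref{eq:gap} equals $-\eps^{1+\dim G}>-w_r$.

Otherwise, let $i$ be the smallest index with $F_i\not\subseteq G$. Either $i=0$, or $G$ strictly contains $F_{i-1}$. In both cases $\eps^{1+\dim G}\le\eps w_{i-1}$. Keeping only the $i$-th term of the sum in \eqref{eq:gap} and using \eqref{eq:tlower}, we obtain for small $\eps$
\[
h(\bm p_f)-g_G(\bm p_f)\ge\bigl(c\,s(F_i,G)-\eps\bigr)w_{i-1}>0>-w_r . \qedhere
\]
\end{proof}

\paragraph{A construction for arbitrary planar meshes.}
In the plane, the new vertices can be placed by a local rule that needs no lifting.

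\begin{lemma}\label{lem:planar}
If $d=2$, the barycentric subdivision $\Sd$ of any simplicial mesh $\T$ of $\Omega$ has a vertex-convex derived subdivision.
\end{lemma}
\begin{proof}
A triangle of $\Sd$ has the form $\Conv(\bm v,\bm b_e,\bm b_T)$, where $\bm v\in e\subset T$ are a vertex, an edge, and an element of $\T$. Let $\bm v'$ be the other end of $e$, and let $e'$ be the other edge of $T$ at $\bm v$. Let $\bm t$ and $\bm t'$ be the unit vectors from $\bm v$ along $e$ and $e'$, and let $\bm n$ be the unit normal of $e$ pointing into $T$. Then $\bm t'=\cos\theta\,\bm t+\sin\theta\,\bm n$ with $0<\theta<\pi$. For one small $\eps>0$, common to the whole mesh, put
\[
\bm p_{\bm v,e}=\bm v+\eps\bm t,\qquad \bm p_{\bm v,e,T}=\bm v+\eps\bm t+\eps^2\bm n .
\]
These points lie in the relative interiors of $[\bm v,\bm b_e]$ and $\Conv(\bm v,\bm b_e,\bm b_T)$.

The segment from $\bm p_{\bm v,e,T}$ to $\bm p_{\bm v',e,T}$ has direction $\bm t$. It crosses the open segment $(\bm b_e,\bm b_T)$ at a point that we call $\bm p_{e,T}$. The points $\bm p_{\bm v,e,T}$ and $\bm p_{\bm v,e',T}$ are mirror images in the angle bisector at $\bm v$, so the segment between them has direction $\bm t'-\bm t$. It crosses $(\bm v,\bm b_T)$ at a point that we call $\bm p_{\bm v,T}$. If $e$ is shared by $T$ and $T'$, then $\bm p_{\bm v,e}$ is the midpoint of $\bm p_{\bm v,e,T}$ and $\bm p_{\bm v,e,T'}$.

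These points define a derived subdivision of $\Sd$. By construction, the point chosen on an interior edge of $\Sd$ lies on the segment joining the points chosen in the two adjacent triangles. There are three kinds of patches.

The patch of $\bm p_{\bm v,e,T}$ is a triangle of $\Sd$. The patch of a point chosen on an edge of $\Sd$ is a triangle if the edge lies on $\partial\Omega$. Otherwise it is a quadrilateral whose diagonals cross. These patches are convex.

The patch of a vertex of $\Sd$ is a simple polygon. Its angle at a point chosen on an interior edge is $\pi$. Its angles at points of $\partial\Omega$ are at most $\pi$, since $\Omega$ is convex. Each remaining corner is a point $\bm p_{\bm v,e,T}$. The angle there is one of the three angles between the rays towards $\bm p_{\bm v,e}$, $\bm p_{e,T}$, and $\bm p_{\bm v,T}$. These rays have directions $-\bm n$, $\bm t$, and $\bm t'-\bm t$, which span the plane and satisfy
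\[
\sin\theta\,(-\bm n)+(1-\cos\theta)\,\bm t+(\bm t'-\bm t)=\bm 0
\]
with positive coefficients. So all three angles are less than $\pi$, and the polygon is convex.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.}
The first statement follows from Lemmas~\ref{lem:dual} and~\ref{lem:scales} with $\K=\T$, and from Lemma~\ref{lem:planar}.

For the second, let $\{\ell_1=0\},\dots,\{\ell_n=0\}$ be the hyperplanes spanned by the facets of the elements, so $n\le(d+1)M$. The closed cells of this arrangement inside $\Omega$ form a polytopal subdivision $\K$, and each cell lies in an element of $\T$. The function $\sum_i|\ell_i|$ is a lifting of $\K$.

We count the maximal chains $F_0\subset\dots\subset F_d$ of $\K$. The affine hull of $F_{j-1}$ is the intersection of that of $F_j$ with one of the $n$ hyperplanes. So there are at most $n^d$ sequences of affine hulls. Such a sequence determines $F_0$. Once $F_{j-1}$ is known, it leaves at most two choices for $F_j$, one on each side of $F_{j-1}$. Hence a derived subdivision of $\K$ has at most $(2n)^d$ elements. By Lemmas~\ref{lem:dual} and~\ref{lem:scales}, it has a vertex-convex derived subdivision, with at most $(d+1)!\,(2n)^d$ elements.\hfill$\square$

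\begin{remark}
Taking $\K=\{\Omega\}$ shows that every convex polytope has a vertex-convex mesh whose combinatorial type depends only on its face lattice. In all these constructions the admissible size of $\eps$ depends on the geometry, and the new elements may be very thin. We make no claim about their shape regularity.
\end{remark}

\section{Lower bounds for vertex-convex refinements}\label{sec:lower}
We now show that Theorem~\ref{thm:upper} needs its second subdivision, and that no method can avoid a factor of size $d^{\Omega(d)}$.

\paragraph{One derived subdivision is not enough.}

\begin{theorem}\label{thm:one}
For every $d\ge2$, there is a coherent simplicial mesh with $14$ elements of a convex polytope in $\mathbb R^d$ that has no vertex-convex derived subdivision.
\end{theorem}
\begin{proof}
Let $d=2$, and cut the unit square along a diagonal. Call the four sides and the diagonal the long edges. Insert three interior points into each of the two triangles by successive stellar subdivisions. Choose one within distance $1/4$ of each corner of that triangle, avoiding all existing edges. The resulting mesh is coherent, has $14$ elements, and still has the five long edges as edges.

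Suppose that a derived subdivision is vertex-convex. Each long edge is covered by the patches of its two ends, so its midpoint lies in the patch of one of them. There are five long edges and four corners. Hence the patch of some corner $\bm u$ contains the midpoints of two long edges at $\bm u$. By convexity, it contains the triangle spanned by $\bm u$ and these midpoints.

The side of this triangle opposite $\bm u$ is at distance at least $\sqrt2/4$ from $\bm u$, so the triangle contains one of the inserted points. But in a derived subdivision, the patch of an original vertex contains no other original vertex. This is a contradiction.

For $d>2$, take a cone $d-2$ times. The mesh remains coherent and has $14$ elements, and the square is a face of the domain. The claim follows from the third statement of Lemma~\ref{lem:flag}.
\end{proof}

\paragraph{A factorial lower bound for all refinements.}

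\begin{theorem}\label{thm:lower}
Let $d\ge2$, $m=\lceil d/2\rceil$, and $\delta>0$. There are coherent simplicial meshes $\T$ of a $d$-simplex, with arbitrarily many elements, such that every vertex-convex refinement $\T'$ of $\T$ satisfies
\[
\#\T'\ge\left(\frac{m!}{2^{m-1}}-\delta\right)\#\T .
\]
\end{theorem}

The idea is to subdivide a sparse random set of faces of a structured mesh. In any vertex-convex refinement, a piece of a typical face then has, on average, at most about two facets on the boundary of that face. This makes the number of pieces grow by a factor of about $j/2$ on passing from faces with $j-1$ vertices to faces with $j$ vertices.

Let $\Omega$ be a $d$-simplex and choose $m$ pairwise disjoint edges of it. If $d$ is even, one vertex $\bm o$ is left over. Divide the $i$-th edge into $n$ equal segments, with endpoints $\bm v_{i,0},\dots,\bm v_{i,n}$. Successive stellar subdivisions at the new points give a coherent mesh $\T_0$ with the $n^m$ elements
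\begin{equation}\label{eq:T0}
\Conv\bigl(\bm v_{1,j_1-1},\bm v_{1,j_1},\dots,\bm v_{m,j_m-1},\bm v_{m,j_m},\bm o\bigr),\qquad 1\le j_1,\dots,j_m\le n,
\end{equation}
where $\bm o$ is omitted for odd $d$.

Write $[m]=\{1,\dots,m\}$ and $V_i=\{\bm v_{i,1},\dots,\bm v_{i,n}\}$. For $J\subseteq[m]$, let $\F_J$ be the set of sub-simplices of $\T_0$ that have one vertex in each $V_i$, $i\in J$, and no other vertex. Then $\#\F_J=n^{|J|}$, and $\F_\emptyset$ consists of the empty simplex. We call all these simplices \emph{transversal}. An element of $\T_0$ has at most $3^m$ transversal faces.

\begin{lemma}\label{lem:marking}
For all large $n$, one can mark some transversal simplices with at least three vertices so that the following hold.
\begin{enumerate}
\item At most $2\cdot3^m n^{m-1/2}$ elements of $\T_0$ have a marked face.
\item Let $I,J\subseteq[m]$ be disjoint with $|I|=3$, and let $G\in\F_J$. If a tripartite graph with parts $V_i$, $i\in I$, has at least $3n^{5/2}$ triangles, then $\Conv(G\cup X)$ is marked for the vertex set $X$ of one of its triangles.
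\end{enumerate}
\end{lemma}
\begin{proof}
Mark each transversal simplex with at least three vertices independently with probability $n^{-1/2}$. By Markov's inequality, the first statement holds with probability at least $1/2$.

There are at most $4^mn^m$ choices of $(I,J,G)$, and $2^{3n^2}$ graphs for each choice. Different triangles give different simplices. So a fixed choice and a fixed graph violate the second statement with probability at most
\[
(1-n^{-1/2})^{3n^{5/2}}\le e^{-3n^2}.
\]
The total probability of a violation is at most $4^mn^m(2/e)^{3n^2}$, which tends to zero.
\end{proof}

Fix such a marking. Let $\T$ be obtained from $\T_0$ by stellar subdivisions at the barycenters of the marked simplices, in order of non-increasing dimension. Each marked simplex is still a sub-simplex of the mesh when its turn comes, since none of its proper faces has yet been subdivided. By Properties~\ref{pro:coherent}, $\T$ is coherent.

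An element of $\T_0$ with no marked face is left unchanged. Any other element is affected by at most $3^m$ stellar subdivisions, each of which multiplies its number of parts by at most $m$. Therefore
\begin{equation}\label{eq:size}
\#\T=n^m\bigl(1+\mathcal O_d(n^{-1/2})\bigr).
\end{equation}

Now let $\T'$ be a vertex-convex refinement of $\T$, and hence of $\T_0$. Let $\mathcal P_J$ be the set of all pieces of the simplices in $\F_J$, and let $A_J=\#\mathcal P_J$. For $F\in\F_J$ and $i\in J$, write $F^i\in\F_{J\setminus\{i\}}$ for the facet of $F$ opposite its vertex in $V_i$. For a piece $\sigma$ of $F$, define
\[
B(\sigma)=\{i\in J:\ \sigma\text{ has a facet contained in }F^i\}.
\]
In the barycentric coordinates of $F$, we have $i\in B(\sigma)$ if and only if exactly one vertex of $\sigma$ has a nonzero $i$-th coordinate.

\begin{lemma}\label{lem:count}
For every $J\subseteq[m]$ with $|J|\ge2$,
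\begin{align}
\sum_{\sigma\in\mathcal P_J}|B(\sigma)|&=n\sum_{i\in J}A_{J\setminus\{i\}},\label{eq:first}\\
\sum_{\sigma\in\mathcal P_J}\binom{|B(\sigma)|}{3}&\le3n^{5/2}\sum_{I\subseteq J,\ |I|=3}A_{J\setminus I}.\label{eq:third}
\end{align}
\end{lemma}
\begin{proof}
Let $\rho$ be a piece of a transversal simplex $G$, and let $\bm x\in V_i$, where $G$ has no vertex in $V_i$. Exactly one piece of $\Conv(G\cup\{\bm x\})$ has $\rho$ as a facet. Denote its remaining vertex by $\bm u(\rho,\bm x)$. For fixed $i\in J$, this construction is a bijection from $\mathcal P_{J\setminus\{i\}}\times V_i$ onto $\{\sigma\in\mathcal P_J:i\in B(\sigma)\}$. This proves \eqref{eq:first}.

Next, fix $I\subseteq J$ with $|I|=3$. For a piece $\rho$ of some $G\in\F_{J\setminus I}$, define a tripartite graph $\Gamma_\rho$ with parts $V_i$, $i\in I$. Two points $\bm x,\bm y$ in different parts are adjacent in $\Gamma_\rho$ if $\bm u(\rho,\bm x)$ and $\bm u(\rho,\bm y)$ are joined by an edge of $\T'$.

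\emph{Step 1: $\Gamma_\rho$ has fewer than $3n^{5/2}$ triangles.}
Let $X$ be the vertex set of a triangle, and put $F=\Conv(G\cup X)$. The three points $\bm u(\rho,\bm x)$, $\bm x\in X$, lie in the pairwise disjoint sets $\Conv(G\cup\{\bm x\})\setminus G$. Together with the vertices of $\rho$, they are $|J|$ distinct, pairwise joined vertices of $\T'$ in $F$. By Lemma~\ref{lem:flag},
\begin{equation}\label{eq:sigma}
\sigma=\Conv\bigl(\rho\cup\{\bm u(\rho,\bm x):\bm x\in X\}\bigr)
\end{equation}
is a sub-simplex of $\T'$. It is a piece of $F$, and $I\subseteq B(\sigma)$.

Suppose that $F$ is marked, with barycenter $\bm b_F$. Then $\sigma$ lies in some $\Conv(F^i\cup\{\bm b_F\})$, which meets the relative boundary of $F$ only in $F^i$. For $i'\ne i$, the set $F^i\cap F^{i'}$ has too small a dimension to contain a facet of $\sigma$. So $B(\sigma)\subseteq\{i\}$, a contradiction. Thus no triangle of $\Gamma_\rho$ gives a marked simplex, and Lemma~\ref{lem:marking} proves the claim.

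\emph{Step 2: every $\sigma\in\mathcal P_J$ with $I\subseteq B(\sigma)$ has the form \eqref{eq:sigma}.}
Let $\sigma$ be a piece of $F=\Conv(G\cup X)$, where $G\in\F_{J\setminus I}$ and $X=\{\bm x_i:i\in I\}$ with $\bm x_i\in V_i$. For $i\in I$, let $\bm u_i$ be the only vertex of $\sigma$ with nonzero $i$-th coordinate. The square matrix of barycentric coordinates of the vertices of $\sigma$ is nonsingular, so the three vertices $\bm u_i$ are distinct.

The other $|J|-3$ vertices lie in $G$ and span a piece $\rho$ of $G$. Each $\bm u_i$ lies in $\Conv(G\cup\{\bm x_i\})$, because its other two coordinates indexed by $I$ vanish. Hence $\bm u_i=\bm u(\rho,\bm x_i)$. The vertices $\bm u_i$ are joined in $\sigma$, so $X$ is a triangle of $\Gamma_\rho$.

By the two steps, at most $3n^{5/2}A_{J\setminus I}$ pieces $\sigma\in\mathcal P_J$ satisfy $I\subseteq B(\sigma)$. Summing over $I$ gives \eqref{eq:third}.
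\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $\mu_j$ be the average of $A_J/n^j$ over all $J\subseteq[m]$ with $|J|=j$. This is the average number of pieces of a transversal simplex with $j$ vertices. By \eqref{eq:mono},
\[
1=\mu_0=\mu_1\le\mu_2\le\dots\le\mu_m .
\]
Every integer $\beta\ge0$ satisfies $\beta\le2+\binom\beta3$. Apply this with $\beta=|B(\sigma)|$, sum over $\sigma\in\mathcal P_J$, and use Lemma~\ref{lem:count}. Dividing by $n^j$ and averaging over $|J|=j$ gives
\[
j\,\mu_{j-1}\le2\mu_j+3n^{-1/2}\binom j3\mu_{j-3},\qquad 2\le j\le m,
\]
where the last term is absent for $j=2$. Since $\mu_{j-3}\le\mu_{j-1}$ and $3\binom j3\le jm^2$,
\[
\mu_j\ge\frac j2\bigl(1-m^2n^{-1/2}\bigr)\mu_{j-1}.
\]
By \eqref{eq:mono}, the element \eqref{eq:T0} has at least as many pieces as its face $\Conv(\bm v_{1,j_1},\dots,\bm v_{m,j_m})$. These faces run exactly once through $\F_{[m]}$. For $n>m^4$ we conclude that
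\[
\#\T'\ge n^m\mu_m\ge n^m\,\frac{m!}{2^{m-1}}\bigl(1-m^2n^{-1/2}\bigr)^{m-1}.
\]
Together with \eqref{eq:size}, this proves the theorem for all large $n$.\hfill$\square$

\medskip
Theorems~\ref{thm:upper} and~\ref{thm:lower} give \eqref{eq:main}.

\begin{remark}
The mesh $\T_0$ is itself vertex-convex, since each of its vertex patches is a simplex. Thus, in high dimensions, refining a vanishing fraction of the elements of a vertex-convex mesh can force a factorial increase in the total size before convexity is restored.
\end{remark}

\section{An application to the representation of Lagrange elements by DNNs}\label{sec:app}
Let $V^k(\T)$ be the space of continuous piecewise polynomials of degree at most $k$ on $\T$. Write a Lagrange node as $\bm p=\frac1k\sum_{i=0}^\ell\alpha_i\bm v_i$, where the $\bm v_i$ span a sub-simplex and the $\alpha_i$ are positive integers with sum $k$. For an element $T\ni\bm p$, let $\lambda_{T,i}$ be the barycentric coordinate of $\bm v_i$ in $T$, extended affinely to $\mathbb R^d$. He and Xu \cite[Theorem~3.1]{hexu} prove that if $\T$ is vertex-convex, then the nodal basis function of $\bm p$ is given on $\Omega$ by
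\begin{equation}\label{eq:hexu}
\varphi_{\bm p}=\frac1{\bm\alpha!}\,\min_{T\ni\bm p}\left\{\prod_{i=0}^\ell k\ReLU(\lambda_{T,i})\right\}\prod_{i=0}^\ell\prod_{j=1}^{\alpha_i-1}\Bigl(k\min_{T\ni\bm p}\lambda_{T,i}-j\Bigr).
\end{equation}
ReLU neurons compute the minima, and ReLU$^2$ neurons compute the products. The next theorem shows that the hypothesis on the mesh cannot be weakened, although it excludes no finite element function on a convex domain.

\begin{theorem}\label{thm:app}
Let $d\ge2$, $k\ge1$, and $m=\lceil d/2\rceil$. All meshes below are simplicial meshes of convex polytopes in $\mathbb R^d$.
\begin{enumerate}
\item Formula \eqref{eq:hexu} holds at all nodes of a mesh if and only if the mesh is vertex-convex.
\item For every mesh $\T$ with $M$ elements, there is a mesh $\T'$ on which \eqref{eq:hexu} holds and for which $V^k(\T)\subseteq V^k(\T')$. One can take $\#\T'=((d+1)!)^2M$ if $\T$ is coherent or $d=2$, and $\#\T'\le(d+1)!\,(2(d+1)M)^d$ in general.
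\item For every $\delta>0$, there are arbitrarily large meshes $\T$ and convex functions $u\in V^1(\T)$ with the following property. If \eqref{eq:hexu} holds on a mesh $\T'$ of the same domain and $u\in V^k(\T')$, then $\#\T'\ge(m!/2^{m-1}-\delta)\,\#\T$.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first statement, only necessity needs a proof. At a vertex $\bm p=\bm v$, put $\lambda=\min_{T\ni\bm v}\lambda_{T,0}$. The right side of \eqref{eq:hexu} is a nonzero multiple of $\ReLU(\lambda)\prod_{j=1}^{k-1}(k\lambda-j)$. The function $\lambda$ is concave, and its level sets are nowhere dense. So the support of the right side in $\Omega$ is the closure of $\{\bm x\in\Omega:\lambda(\bm x)>0\}$, which is convex. The support of $\varphi_{\bm v}$ is $P_{\bm v}$.

The second statement follows from the first and Theorem~\ref{thm:upper}.

For the third, take $\T$ from Theorem~\ref{thm:lower} and let $u$ be a lifting of it. An element $T'\in\T'$ overlaps some $T\in\T$ in a set with nonempty interior. The polynomial $u|_{T'}$ then equals the affine function $a_T$, so $T'\subseteq\{u=a_T\}=T$. Thus $\T'$ refines $\T$. It is vertex-convex by the first statement, and Theorem~\ref{thm:lower} applies.
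\end{proof}

\begin{remark}
For $k=1$, the formulas \eqref{eq:hexu} on $\T'$ contain $(d+1)\,\#\T'$ barycentric coordinates in total. For the functions in the third statement, this is $d^{\Omega(d)}\,\#\T$. By contrast, the construction for arbitrary meshes in~\cite{longo}, as stated in \cite[Theorem~4.1]{hexu}, uses $\mathcal O(d^2\,\#\T)$ neurons. So refinement cannot replace that construction efficiently in high dimensions. Our lower bound concerns representations through \eqref{eq:hexu}, and not arbitrary networks.
\end{remark}

\section{Concluding remarks}\label{sec:conc}
Every Lagrange finite element function on a convex polytope can be written with the formula that He and Xu derived for vertex-convex meshes. For coherent meshes, the required refinement has linear size in each fixed dimension, two is the least number of derived subdivisions that always suffices, and the optimal factor is $d^{\Theta(d)}$.

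Two questions remain open. The first is the constant in the exponent, which \eqref{eq:main} places between $1/2$ and $2$. The lower bound uses convexity only through the combinatorial first statement of Lemma~\ref{lem:flag}, so geometric arguments might improve it. The second is whether non-coherent meshes in dimension $d\ge3$ always have vertex-convex refinements of linear size, as they do in the plane.

\end{document}
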